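# A Short Proof that Rolling Stock Circulation is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator of passenger trains wants to seat all passengers with the cheapest possible fleet of train units. Alfieri, Groot, Kroon and Schrijver showed that this problem is NP-hard if the number of train unit types is part of the input, whether or not the *order* of the units in a train is taken into account. This paper gives a simpler proof of their theorem, by a direct reduction from Vertex Cover. The argument considers one trip at a time, and rests on the fact that an odd sum of two integers has exactly one odd term. It gives strong NP-hardness for a line with two stations and at most two units per train, even if the types differ only in how their seats are divided over the two classes.

## 1 Introduction

Train units are expensive, and many of them are needed only during a short peak. Operators therefore let several trains share a unit, by coupling it to a train before a busy trip and uncoupling it afterwards. The *rolling stock circulation problem* asks which units should be acquired and how they should be shared.

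Alfieri et al. [1] formulated two models for this problem, one without and one with the order of the units in the trains. Their Theorem 1 states that minimizing the fixed costs of the fleet is NP-hard in both models, where the number of unit types is part of the input.

We prove this theorem by a different reduction. Each edge of a graph becomes a train with one peak trip, and each vertex becomes a type of unit that the trains can share. The peak trip of an edge needs a unit that corresponds to one of its two ends. Hence the shared units form a vertex cover. The only result used without proof is the NP-completeness of Vertex Cover.

Section 2 recalls the problem, and Section 3 discusses earlier work. Section 4 contains the models and the proof, and Section 5 concludes.

## 2 Problem description

A line is served by a number of *trains*, each of which carries out a given sequence of *trips*. On each trip a train consists of *train units*. Together, these must have enough first class seats and enough second class seats, and they must respect a maximum train length. The *type* of a unit determines its seats, its length and its fixed costs. Any number of units of each type may be acquired and placed in any station at the start of the day. A unit that is not in use waits in the station where it was left.

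The ordered sequence of the types in a train is its *composition*. Between two trips, a train may keep its units, or it may change them by shunting. The standard rule of [1] allows either coupling units onto the front end of the incoming train, or uncoupling units from the rear end of the leaving train. In a terminal station the train reverses, so that these two ends coincide. Other changes may be allowed where there is enough time.

## 3 Related literature

Schrijver [10] studies the circulation of train units without regard to their order. For a single type, this is a minimum cost flow problem.

Alfieri et al. [1] reduce from Numerical 3-Dimensional Matching, using three families of trains and three families of types. They first compare the costs of the whole fleet with the total demand, to see that no second class seat stays empty. Then they identify the units on the outward trips. Finally, a counting argument with the first class seats extracts two permutations from the return trips. Their source problem is strongly NP-complete [6], so hardness in the strong sense is not new here.

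We borrow from [1] the idea of matching capacity and demand exactly. In our instance, however, the match is forced on a single trip by the maximum train length. No global count of seats is needed, nor any analysis of how the units are redistributed over the trains.

Grimm et al. [7] prove strong NP-hardness for a single type, by a reduction from 3SAT. In their setting the admissible compositions are given explicitly, and they distinguish it from the version treated here, in which these follow from the demands. Cacchiani et al. [2] study an NP-hard assignment problem in which the supply of each type is limited. Erlebach et al. [4] use Vertex Cover for a train assignment problem whose difficulty comes from maintenance requirements.

Outside railway planning, Collins et al. [3] and Fagnot et al. [5] show that it is hard to write given integers as sums using as few different terms as possible. Lancia et al. [9] encode vertex covers in a haplotyping problem, where each target must be composed of two objects from a smallest possible stock. Our reduction follows this known pattern. What is new, as far as we know, is its realization by train units.

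## 4 Model formulation

### 4.1 Definitions and notation

Trip $t$ has an origin station $O_t$, a maximum train length $P_t$, and a demand $d_{c,t}$ in class $c=1,2$. The sets $T_t^a$ and $T_t^d$ contain the trips that arrive in $O_t$ and depart from $O_t$, respectively, before $t$ departs. A unit of type $j\in J$ has length $l_j$, fixed costs $F_j$, and $C_{j,c}$ seats in class $c$.

### 4.2 Model 1: without the compositions

The non-negative integer variables $x_{t,j}$ and $y_{s,j}$ count the units of type $j$ that run on trip $t$ and that start the day in station $s$, respectively. The objective is to minimize $\sum_{s,j}F_j\,y_{s,j}$ subject to

$$x_{t,j}\le y_{O_t,j}+\sum_{t'\in T_t^a}x_{t',j}-\sum_{t'\in T_t^d}x_{t',j}\qquad\forall t,j\tag{1}$$

$$\sum_j l_j\,x_{t,j}\le P_t\qquad\forall t\tag{2}$$

$$\sum_j C_{j,c}\,x_{t,j}\ge d_{c,t}\qquad\forall t,c\tag{3}$$

Constraints (1) say that a unit can only leave a station where it is present. Applied to the earliest trip that uses a type, they show that the fleet contains a unit of that type. We omit two constraints of [1] that concern the station Alkmaar in their case study.

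### 4.3 Model 2: with the compositions

In addition, the units on each trip must be ordered into a composition, such that consecutive compositions of a train obey the shunting rules. A train may start with any composition that is feasible for its first trip. Thus a solution of Model 2 gives a solution of Model 1 with the same costs.

### 4.4 Computational complexity

Karp [8] proved that the following problem is NP-complete.

**Vertex Cover**

*Instance:* A graph $G=(V,E)$ with $n$ vertices and $m\ge1$ edges, and an integer $k$.

*Question:* Is there a set of at most $k$ vertices that contains an end of every edge?

**Theorem 1.** *In both Model 1 and Model 2, minimizing the total fixed costs of a feasible circulation is strongly NP-hard. This holds already for a cyclic timetable with two stations and at most two units per train, where all types have the same length, the same total number of seats, and the same fixed costs.*

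The number of types is part of the input, as in [1]. For Model 2, the proof works with the standard shunting rule and with any rule that allows more.

**Proof.** Given $G$, identify the vertices with the odd numbers $1,3,\dots,2n-1$, and the edges with the odd numbers $e_i=2ni+1$ for $i=1,\dots,m$. Two edges differ by at least $2n$, and two vertices by less than $2n$. Therefore

$$\text{the } mn \text{ differences } e-v\ \ (e\in E,\ v\in V)\text{ are distinct positive even numbers.}\tag{4}$$

Let $M=2nm+1$, and take as the set of types

$$J=V\cup\{\,e-v \mid e\in E,\ v\text{ is an end of }e\,\}.$$

A unit of type $j$ has $j$ first class seats and $M-j$ second class seats. Its length and its fixed costs are 1. The maximum train length is 2 on all trips.

There are $m$ trains. Train $i$ leaves station $A$ at the times $i+m,\ i+2m,\dots,\ i+m^2$, and each time it runs to station $B$ and back. Every trip and every stop takes $m/4$ time units. The *peak trip* of train $i$ is the one that leaves $A$ at time $i+im$. It has first class demand $e_i$ and second class demand $2M-e_i$. All other demands are 0.

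We claim that, in either model, there is a circulation with costs at most $m+k$ if and only if $G$ has a vertex cover of size at most $k$.

First, take such a circulation, and consider the peak trip for an edge $e$. It has $2M$ passengers and at most two units of $M$ seats each. So it has exactly two units and every seat is taken, which means that the two types add up to $e$. Since $e$ is odd, one of these types is odd, and hence is a vertex $v$. The other is $e-v$, and by (4) this number belongs to $J$ only if $v$ is an end of $e$.

Thus the odd types in the fleet form a vertex cover. By (4), the peak trips also use $m$ different even types. Hence this cover has size at most $k$.

Conversely, let $U$ be a vertex cover of size at most $k$, and choose an end $v_i\in U$ of each edge $e_i$. Place in $A$ one unit of each type in $U$ and one unit of each type $e_i-v_i$. This costs at most $m+k$. The unit $e_i-v_i$ runs all trips of train $i$. The unit $v_i$ joins it for the peak trip, whose demand is then met, and is left in $A$ after the return trip. Consecutive peak trips start $m+1$ time units apart, so this unit is back before the next one starts. It is coupled and uncoupled only in the terminal station $A$, at the end of the train that faces away from $B$, as the standard rule permits. So the circulation is feasible in both models.

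The instance has $n+2m$ types, $2m^2$ trips and $O(|J|^2)$ compositions, and all its numbers are polynomially bounded. (The times become integers after multiplication by 4.) The theorem follows. □

For example, a triangle has the vertices $1,3,5$ and the edges $7,13,19$. The only ways to operate its three peak trips are

$$7=1+6=3+4,\qquad 13=3+10=5+8,\qquad 19=1+18=5+14.$$

The vertex cover $\{1,3\}$ gives the optimal fleet $\{1,3,6,10,18\}$.

Only the peak trips matter in the above proof. This gives two further special cases.

**Theorem 2.** *In both models, with two stations and at most two units per train, minimizing the total fixed costs remains strongly NP-hard in each of the following cases:*

*(i) every train makes just two trips;*

*(ii) there is just one train, and its composition may be changed arbitrarily in one of the stations.*

**Proof.** Keep only the peak trips and the return trips that follow them. The first half of the proof of Theorem 1 is unchanged. In the second half, both units $v_i$ and $e_i-v_i$ wait in $A$ when they are not in use. This proves (i). The remaining $m$ round trips do not overlap in time. Hence they can be given to a single train that changes its units in $A$, which proves (ii). □

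The instances of [1] also have two trips per train, as in case (i). Case (ii) complements Theorem 2 of [1], which gives a polynomial algorithm if the numbers of trains, stations and types and the maximum train length are all fixed. Unless P = NP, the condition on the number of types cannot be dropped from that theorem.

## 5 Conclusions and further research

We derived the hardness theorem of Alfieri et al. for both of their models from Vertex Cover. In the constructed instances, the minimum number of units equals the number of edges plus the size of a smallest vertex cover. The choice of the fleet is therefore hard even if all units cost the same and no two peak trips overlap.

Like the theorem it reproves, Theorem 1 concerns the fixed costs only. Both reductions use a growing number of types, whereas the case study of [1] has two. It would be interesting to settle the complexity of these two models for a fixed number of types by an equally short argument.
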